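# On the weakest constraint qualification for weak sharp and partially sharp local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Volk identified the Guignard constraint qualification as the weakest one under which sharp local minimizers are strong Karush-Kuhn-Tucker points, and they left weak sharp and partially sharp minimizers to future research. We treat both, for continuously differentiable problems in finitely many variables whose constraint map takes values in a closed convex subset of a Banach space. Growth is measured by the distance to a set $S$ on which the objective function is constant, and which is either an arbitrary closed set of feasible points or an affine subspace. Provided that some objective function has such growth, the weakest constraint qualification consists of a Guignard condition across $S$ and an error bound on a smallest manifold containing $S$. The same condition is the weakest one for exact penalization, and no other sufficient condition based on first order data along $S$ can do with less. As an application, we characterize the strict local minimizers of cardinality-constrained linear programs without assuming that the cardinality constraint is active.

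**Keywords:** Weak sharp minimizer, partial sharpness, Guignard constraint qualification, weakest constraint qualification, exact penalty, cardinality constraint

**AMS classification:** 90C30, 90C46, 49J52

## 1. Introduction

This paper deals with the problem

$$P:\quad \min_x f(x)\quad\text{s.t.}\quad G(x)\in K,$$

where $K$ is a closed convex subset of a real Banach space $Y$ and $G\in C^1(\mathbb R^n,Y)$. We write $X=G^{-1}(K)$ for the feasible set and $r(x)=\operatorname{dist}(G(x),K)$ for the residual. The setting includes semidefinite and semi-infinite programs. For $G=(g,h)$ and $K=\mathbb R^p_\le\times\{0\}\subseteq\mathbb R^p\times\mathbb R^q$ we call $P$ a *nonlinear program*. Then $A(x)$ is the active index set, and $\nabla g_I(x)$ has the columns $\nabla g_i(x)$, $i\in I$.

Throughout, $S\subseteq\mathbb R^n$ is a closed set with Euclidean distance function $d_S$, the point $\bar x$ lies in $S\cap X$, and one of the following holds:

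- **(W)** $S\subseteq X$,
- **(A)** $S$ is an affine subspace.

Let $\mathcal C(S,\bar x)$ be the space of functions which, near $\bar x$, are continuously differentiable and constant on $S$. For $f\in\mathcal C(S,\bar x)$ we call $\bar x$ an *$S$-sharp local minimizer* if, for some $\alpha>0$ and some neighborhood $U$ of $\bar x$,

$$f(x)\ge f(\bar x)+\alpha\, d_S(x)\qquad\text{for all }x\in X\cap U.\tag{1}$$

The set of all $f\in\mathcal C(S,\bar x)$ with this property is denoted by $\mathcal F_s(X,S,\bar x)$.

For $S=\{\bar x\}$ this is sharp local minimality. Case (W) describes weak sharp minimizers [2] with local solution set $S$. In case (A), the choice $S=\{\bar x_1\}\times\mathbb R^m$ describes partial sharpness, where growth is required only in the first group of variables.

**Example 1.1.** Let $f(x)=x_2$, $g_1(x)=-x_2$ and $g_2(x)=(x_2-x_1^2)^3$, so that $X=\{x\in\mathbb R^2\mid 0\le x_2\le x_1^2\}$. The point $\bar x=0$ is not a sharp minimizer, but it is $S$-sharp for $S=\mathbb R\times\{0\}$.

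For nonlinear programs, Stein and Volk [12] call $\bar x$ a strong Karush-Kuhn-Tucker (KKT) point if, with $A=A(\bar x)$ and some $\lambda,\mu$,

$$\operatorname{rank}(\nabla g_A(\bar x),\nabla h(\bar x))=n,\qquad \nabla f(\bar x)+\nabla g_A(\bar x)\lambda+\nabla h(\bar x)\mu=0,\quad\lambda>0.\tag{2}$$

Building on [13], they prove the following analogue of the Gould-Tolle theorem [8]. The Guignard constraint qualification (GCQ) is the inclusion $T^\circ(X,\bar x)\subseteq L^\circ(G,\bar x)$ between the polars of the tangent cone and of the linearization cone $L(G,\bar x)=\{d\mid DG(\bar x)d\in T(K,G(\bar x))\}$.

**Theorem 1.2** ([12, Th. 4.1]). *Let $P$ be a nonlinear program and $\mathcal F_s(X,\{\bar x\},\bar x)\ne\emptyset$. Then (2) holds for every function in this set if and only if the GCQ holds at $\bar x$.*

The nonemptiness assumption is not part of the statement in [12], but it is needed. For the constraint $x_1^3\le0$ in $\mathbb R^2$ and $\bar x=0$, the set of functions is empty and the GCQ fails.

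Extensions to weak sharp and partially sharp minimizers are proposed in [12, Sec. 6]. Characterizations of weak sharp minima are known for convex problems [2] and, without convexity, in terms of normal directions to $S$ [14,15]. Zheng and Yang [17] and Zheng and Ng [16] give dual characterizations for semi-infinite problems, in which the constraint violation is added to the objective function. One may pass from (1) to such a penalized inequality under the metric subregularity constraint qualification (MSCQ), that is, the bound $\operatorname{dist}(x,X)\le c\,r(x)$ near $\bar x$. The MSCQ is also used in the recent second order theory of [11]. We are not aware of a result which determines the constraint qualification that is really needed when $\bar x$ is not isolated in $S$.

Our aim is to determine it. The answer is not the GCQ, which fails in Example 1.1 although a strong KKT condition holds there for every $f\in\mathcal F_s(X,S,\bar x)$. Nor does it suffice to assume the GCQ at all feasible points. Our main result, Theorem 4.2, gives a necessary and sufficient condition whenever $\mathcal F_s(X,S,\bar x)\neq\emptyset$. This condition is the GCQ for $S=\{\bar x\}$ and the MSCQ for $S=X$. The theorem also shows that the condition cannot be weakened by replacing the strong KKT property with any other first order test, which adds to Theorem 1.2 even for $S=\{\bar x\}$.

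Section 2 introduces strong KKT points along $S$ and derives a finite algebraic description for nonlinear programs in case (W). Section 3 formulates the constraint qualification. Section 4 proves that it is the weakest one and compares it with the GCQ. Section 5 treats cardinality constraints, and Section 6 contains final remarks.

## 2. Strong Karush-Kuhn-Tucker points along a set

The polar of a set $C\subseteq\mathbb R^n$ is $C^\circ=\{v\mid v^\intercal d\le0\ \forall d\in C\}$, and $\widehat N(S,s)=T^\circ(S,s)$ is the regular normal cone. If $s$ is a nearest point to $x$ in $S$, then $x-s\in\widehat N(S,s)$. For $s\in S$ we put

$$\Lambda(s)=\{\lambda\in Y^*\mid\langle\lambda,z-G(s)\rangle\le0\ \ \forall z\in K\}.$$

For feasible $s$ this is the normal cone to $K$ at $G(s)$.

**Definition 2.1.** For $f\in\mathcal C(S,\bar x)$ we call $\bar x$ a *strong KKT point along $S$* if there are $\alpha,\rho>0$ with the following property. For all $s\in S$ near $\bar x$ and all $v\in\widehat N(S,s)$ with $\|v\|\le\alpha$, some $\lambda\in\Lambda(s)$ with $\|\lambda\|\le\rho$ satisfies

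$$\nabla f(s)+DG(s)^*\lambda-v\in\widehat N(S,s)^\perp.\tag{3}$$

In case (W), both $f$ and $\langle\lambda,G(\cdot)\rangle$ have a local maximum over $S$ at $s$. Their gradients thus lie in $\widehat N(S,s)$, and (3) is the equation $\nabla f(s)+DG(s)^*\lambda=v$. For $S=\{\bar x_1\}\times\mathbb R^m$, condition (3) is this equation in the first group of variables.

An *escape sequence* with *direction* $e$ is a sequence $x^k\to\bar x$ outside $S$, together with nearest points $s^k\in S$, such that $(x^k-s^k)/t_k\to e$ for $t_k=d_S(x^k)$. Every sequence outside $S$ which converges to $\bar x$ contains an escape sequence. Since $C^1$-functions are strictly differentiable, all $\phi\in\mathcal C(S,\bar x)$ satisfy

$$\lim_k\frac{\phi(x^k)-\phi(\bar x)}{t_k}=\lim_k\frac{\phi(x^k)-\phi(s^k)}{t_k}=\nabla\phi(\bar x)^\intercal e.\tag{4}$$

Let $E$ be the set of directions of escape sequences with $r(x^k)=o(t_k)$.

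In case (W), the equivalence of a) and b) below is of the type established in [16,17]. We give a proof which also covers case (A).

**Lemma 2.2.** *For $f\in\mathcal C(S,\bar x)$ the following are equivalent.*

*a) $\bar x$ is a strong KKT point along $S$.*

*b) There are $\alpha,\rho>0$ such that all $x$ near $\bar x$ satisfy*

$$f(x)+\rho\, r(x)\ge f(\bar x)+\alpha\, d_S(x).\tag{5}$$

*c) $\nabla f(\bar x)^\intercal e>0$ holds for all $e\in E$.*

*Proof.* By (4), b) implies c). If b) fails, there are $x^k\to\bar x$ with $f(x^k)-f(\bar x)+k\,r(x^k)<d_S(x^k)/k$. These points eventually lie outside $S$, so we may assume that they form an escape sequence with direction $e$. Then (4) gives $r(x^k)=o(t_k)$ and $\nabla f(\bar x)^\intercal e\le0$, so c) fails.

Assume a). Let $x\notin S$ be close to $\bar x$, let $s$ be a nearest point in $S$, and put $t=d_S(x)$ and $d=(x-s)/t$. Choose $\lambda$ for $v=\alpha d$. Every $z\in K$ satisfies

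$$\rho\|G(x)-z\|\ge\langle\lambda,G(x)-z\rangle\ge\langle\lambda,G(x)-G(s)\rangle.$$

Hence, by (3),

$$f(x)-f(\bar x)+\rho\,r(x)\ge t\,(\nabla f(s)+DG(s)^*\lambda)^\intercal d+o(t)=\alpha t+o(t).$$

The remainder is uniform as $x\to\bar x$ because $\|\lambda\|\le\rho$. Thus (5) holds with $\alpha/2$.

Finally assume b). For $s\in S$ near $\bar x$, put $V=\operatorname{span}\widehat N(S,s)$ and define the convex function

$$m_s(d)=\nabla f(s)^\intercal d+\rho\operatorname{dist}(G(s)+DG(s)d,K).$$

We claim that every $v\in\widehat N(S,s)$ with $\|v\|\le\alpha/4$ satisfies

$$m_s(d)\ge v^\intercal d\qquad\text{for all }d\in V.\tag{6}$$

Consider case (W). For any $v\in\widehat N(S,s)$ with $\|v\|\le\alpha$, and a nearest point $s_x\in S$ to $x$, the bound $\|s_x-s\|\le2\|x-s\|$ yields

$$\alpha\,d_S(x)\ge v^\intercal(x-s_x)\ge v^\intercal(x-s)-o(\|x-s\|)\qquad(x\to s).\tag{7}$$

Since $m_s(0)=0$, convexity, (5) and (7) give, for $t\searrow0$,

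$$m_s(d)\ge m_s(td)/t\ge\alpha\,d_S(s+td)/t-o(1)\ge v^\intercal d-o(1).$$

In case (A), we have $d_S(s+d)=\|d\|$ for $d\in V$. By (5) and continuous differentiability, there is $\delta>0$ with $m_s(d)\ge\alpha\|d\|/2$ whenever $d\in V$, $\|d\|\le\delta$ and $\|s-\bar x\|\le\delta$. For $s$ sufficiently close to $\bar x$ we also have $m_s(0)=\rho\,r(s)\le\alpha\delta/4$. For $d\in V$ with $\theta=\delta/\|d\|<1$, convexity then gives

$$\theta\,m_s(d)\ge m_s(\theta d)-(1-\theta)m_s(0)\ge\alpha\delta/4.$$

Hence $m_s(d)\ge\alpha\|d\|/4$ on all of $V$, and (6) is proved.

By (6), the open convex cone $\{(y,\beta)\in Y\times\mathbb R\mid\rho\|y\|<\beta\}$ does not meet the convex set

$$\{(G(s)+DG(s)d-z,\ (v-\nabla f(s))^\intercal d)\mid d\in V,\ z\in K\}.$$

So some continuous functional $\langle\lambda,y\rangle-\gamma\beta$ is negative on the first set and nonnegative on the second. The first set contains $(0,1)$, so we may take $\gamma=1$, and then $\|\lambda\|\le\rho$. Moreover,

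$$\langle\lambda,G(s)-z\rangle+(\nabla f(s)+DG(s)^*\lambda-v)^\intercal d\ge0\qquad\text{for all }d\in V,\ z\in K.$$

The choice $d=0$ gives $\lambda\in\Lambda(s)$, and (3) follows because $V$ is a subspace. □

For nonlinear programs in case (W), the infinitely many conditions in Definition 2.1 reduce to finitely many systems at $\bar x$. Let $\mathcal A$ be the family of index sets $I$ for which some sequence $s^k\to\bar x$ in $S$ has $A(s^k)=I$ for all $k$. For $I\in\mathcal A$, let $N_I$ be the cone of all limits of vectors $v^k\in\widehat N(S,s^k)$ along such sequences, and put

$$L_I=\{d\mid\nabla g_I(\bar x)^\intercal d\le0,\ \nabla h(\bar x)^\intercal d=0\},\qquad J(I)=\{i\in I\mid\nabla g_i(\bar x)\perp N_I^\circ\}.$$

**Theorem 2.3.** *Let $P$ be a nonlinear program, $S\subseteq X$ and $f\in\mathcal C(S,\bar x)$. Then $\bar x$ is a strong KKT point along $S$ if and only if, for each $I\in\mathcal A$ and $J=J(I)$,*

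$$N_I^\circ=\{d\in L_I\mid\nabla g_J(\bar x)^\intercal d=0\}\tag{8}$$

*holds and there are $\lambda,\mu$ with*

$$\nabla f(\bar x)+\nabla g_J(\bar x)\lambda+\nabla h(\bar x)\mu=0,\qquad\lambda>0.\tag{9}$$

*If $S$ is an $m$-dimensional $C^1$-manifold near $\bar x$, then $J=I$, and (8) means $\operatorname{rank}(\nabla g_I(\bar x),\nabla h(\bar x))=n-m$.*

*Proof.* The cone $N_I$ contains $\pm\nabla f(\bar x)$, $\pm\nabla h_j(\bar x)$ and $\nabla g_i(\bar x)$, $i\in I$. Hence $N_I^\circ\subseteq L_I\cap\nabla f(\bar x)^\perp$.

Let $\bar x$ be a strong KKT point along $S$. As the multipliers are bounded, we may pass to the limit in (3). Every $v\in N_I$ with $\|v\|<\alpha$ is therefore of the form $\nabla f(\bar x)+\nabla g_I(\bar x)\lambda+\nabla h(\bar x)\mu$ with $\lambda\ge0$. It follows that

$$\{d\in L_I\mid\nabla f(\bar x)^\intercal d\le0\}\subseteq N_I^\circ.$$

So the linear program of minimizing $\nabla f(\bar x)^\intercal d$ over $L_I$ has optimal value $0$ and optimal set $N_I^\circ$.

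By the Goldman-Tucker theorem [7], this program has an optimal point $d^*$ and KKT multipliers $(\lambda,\mu)$ such that $\lambda_i>0$ holds exactly for the $i\in I$ with $\nabla g_i(\bar x)^\intercal d^*=0$. Its optimal set consists of the $d\in L_I$ with $\nabla g_i(\bar x)^\intercal d=0$ whenever $\lambda_i>0$. Thus the support of $\lambda$ is $J$, and (8) and (9) follow.

Conversely, assume (8) and (9), and suppose that $\nabla f(\bar x)^\intercal e\le0$ for some $e\in E$. We may assume $A(s^k)=I$ along the corresponding escape sequence. Then $e\in N_I$, and $r(x^k)=o(t_k)$ yields $e\in L_I$. By (9) we have $\nabla g_J(\bar x)^\intercal e=0$, so (8) gives $e\in N_I^\circ$. This contradicts $e^\intercal e=1$, and Lemma 2.2 applies.

For a manifold, $N_I$ is the normal space at $\bar x$, which gives the last assertion. □

For $S=\{\bar x\}$ we recover (2).

**Example 2.4.** In Example 1.1 we have $\mathcal A=\{\{1\},\{1,2\}\}$, $\nabla g_1(0)=(0,-1)^\intercal$ and $\nabla g_2(0)=0$. Both ranks equal $n-m=1$, and (9) holds with all multipliers equal to one. So $0$ is a strong KKT point along $S$.

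## 3. A stationarity condition and constraint qualifications

Let $D\subseteq E$ be the set of directions of escape sequences in $X$. A diagonal argument shows that $D$ is compact. The next lemma is a variant, for smooth functions, of the characterizations in [15].

**Lemma 3.1.** *A function $f\in\mathcal C(S,\bar x)$ lies in $\mathcal F_s(X,S,\bar x)$ if and only if $\nabla f(\bar x)^\intercal e>0$ for all $e\in D$.*

*Proof.* By (4), inequality (1) implies $\nabla f(\bar x)^\intercal e\ge\alpha$ on $D$. If (1) fails for all $\alpha$ and $U$, there are feasible $x^k\to\bar x$ with $f(x^k)-f(\bar x)<d_S(x^k)/k$. They contain an escape sequence, and its direction satisfies $\nabla f(\bar x)^\intercal e\le0$. □

To compare $D$ and $E$, we have to know which gradients can occur. They form the linear space

$$\Theta=\{\nabla\phi(\bar x)\mid\phi\in\mathcal C(S,\bar x)\}.$$

Its orthogonal complement is the tangent space used by Glaeser [6] in the $C^1$ extension problem.

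Let $M$ be a $C^1$-submanifold of $\mathbb R^n$ of least dimension which contains all points of $S$ near $\bar x$. *The normal space to $M$ at $\bar x$ is $\Theta$.* Indeed, local defining functions of $M$ lie in $\mathcal C(S,\bar x)$, so the normal space is contained in $\Theta$. Conversely, functions in $\mathcal C(S,\bar x)$ whose gradients form a basis of $\Theta$ define a manifold of codimension $\dim\Theta$ which locally contains $S$. If $S$ is a manifold one may take $M=S$, and if $S$ is convex one may take its affine hull.

Next we let the base point of the tangent and linearization cones move in $S$:

$$T(X,S,\bar x)=\{d\mid\exists\,\sigma_k\searrow0,\ S\ni s^k\to\bar x:\ \operatorname{dist}(s^k+\sigma_kd,X)=o(\sigma_k)\},$$

$$L(G,S,\bar x)=\{d\mid\exists\,\sigma_k\searrow0,\ S\ni s^k\to\bar x:\ \operatorname{dist}(G(s^k)+\sigma_kDG(\bar x)d,K)=o(\sigma_k)\}.$$

The first is Bouligand's paratingent cone to $X$ relative to $S$. The condition in the second is equivalent to $r(s^k+\sigma_kd)=o(\sigma_k)$. For a nonlinear program in case (W),

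$$L(G,S,\bar x)=\bigcup_{I\in\mathcal A}L_I.\tag{10}$$

For "$\subseteq$", pass to a subsequence with constant $A(s^k)$. For "$\supseteq$", choose $\sigma_k$ so small that the constraints which are inactive at $s^k$ remain satisfied at $s^k+\sigma_kd$.

**Definition 3.2.** The *Guignard constraint qualification along $S$* ($S$-GCQ) holds at $\bar x$ if

$$\Theta\cap T^\circ(X,S,\bar x)\subseteq L^\circ(G,S,\bar x)\tag{11}$$

and if, for some $c>0$,

$$d_S(x)\le c\,r(x)\qquad\text{for all }x\in M\text{ near }\bar x.\tag{12}$$

Neither condition involves $f$. Condition (11) concerns only normals to $M$, while (12) concerns only points of $M$. If $S$ is a manifold near $\bar x$, as in case (A), then (12) is automatic. The next lemma shows in particular that (12) does not depend on the choice of $M$.

**Lemma 3.3.**

*a) We have $\Theta\cap T^\circ(X,S,\bar x)=\Theta\cap D^\circ$ and $\Theta\cap L^\circ(G,S,\bar x)=\Theta\cap E^\circ$. Hence (11) is equivalent to $\Theta\cap D^\circ\subseteq E^\circ$.*

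*b) Condition (12) is equivalent to $E\cap\Theta^\perp=\emptyset$.*

*Proof.* a) Since $\operatorname{dist}(\cdot,X)$ and $r$ are Lipschitz continuous near $\bar x$, we have $D\subseteq T(X,S,\bar x)$ and $E\subseteq L(G,S,\bar x)$. This gives "$\subseteq$" in both identities.

For the converse in the first identity, let $v=\nabla\phi(\bar x)\in D^\circ$ with $\phi\in\mathcal C(S,\bar x)$, and let $d\in T(X,S,\bar x)$. Choose $x^k\in X$ with $x^k=s^k+\sigma_kd+o(\sigma_k)$. Then

$$(\phi(x^k)-\phi(\bar x))/\sigma_k\to v^\intercal d.$$

The quotients $d_S(x^k)/\sigma_k$ are bounded, and we may assume that they converge to some $\theta\ge0$.

If $\theta=0$, then $v^\intercal d=0$, because $|\phi(x^k)-\phi(\bar x)|=O(d_S(x^k))$. If $\theta>0$, then a subsequence of $(x^k)$, with its own nearest points in $S$, is an escape sequence with direction $e\in D$. Now (4) gives $v^\intercal d=\theta\,v^\intercal e\le0$.

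For the second identity, use the same argument with $x^k=s^k+\sigma_kd$. If $\theta>0$, then $r(x^k)=o(\sigma_k)=o(d_S(x^k))$, so that $e\in E$.

b) Near $\bar x$, write $M=\Phi^{-1}(0)$ with a $C^1$-submersion $\Phi$, so that $\ker D\Phi(\bar x)=\Theta^\perp$. By (4), an escape sequence has its direction in $\Theta^\perp$ if and only if $\Phi(x^k)=o(t_k)$.

If (12) fails, then $M$ contains an escape sequence with $r(x^k)=o(t_k)$. Its direction lies in $E\cap\Theta^\perp$.

Conversely, consider an escape sequence with $r(x^k)=o(t_k)$ and $\Phi(x^k)=o(t_k)$. Since $\Phi$ is a submersion, there are $z^k\in M$ with $\|z^k-x^k\|=o(t_k)$. They satisfy $r(z^k)=o(t_k)$ and $d_S(z^k)=t_k+o(t_k)$, so (12) fails. □

**Theorem 3.4.** *Let the $S$-GCQ hold at $\bar x$, and let $f\in\mathcal C(S,\bar x)$. Then $\bar x$ is an $S$-sharp local minimizer if and only if it is a strong KKT point along $S$.*

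*Proof.* The "if" part follows from (5) and needs no constraint qualification.

Let $\bar x$ be $S$-sharp, put $v=-\nabla f(\bar x)\in\Theta$, and let $e\in E$. By Lemma 3.3b), the orthogonal projection $w$ of $e$ onto $\Theta$ is nonzero. By Lemma 3.1 and the compactness of $D$, we have $v+\varepsilon w\in\Theta\cap D^\circ$ for some $\varepsilon>0$. Lemma 3.3a) gives $(v+\varepsilon w)^\intercal e\le0$, that is,

$$\nabla f(\bar x)^\intercal e\ge\varepsilon\|w\|^2>0.$$

The assertion follows from Lemma 2.2. □

**Example 3.5.** In Example 1.1 we have $T(X,0)=\mathbb R\times\{0\}$ and $L(G,0)=\{d\mid d_2\ge0\}$. So the GCQ fails, and therefore so does the MSCQ. However, $T(X,S,0)=L(G,S,0)=\{d\mid d_2\ge0\}$ and $S$ is a manifold. Hence the $S$-GCQ holds.

## 4. The weakest constraint qualification

A weakest constraint qualification usually refers to one particular optimality condition. We also want to rule out that another condition does better.

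Fix $K$, $S$ and $\bar x$. By a *first order test* we mean a set of *accepted* pairs $(f,G)$, satisfying our standing assumptions, with two properties:

- Acceptance depends only on the values and first derivatives of $f$ and $G$ at the points of $S$.
- For each accepted pair, $\bar x$ is an $S$-sharp local minimizer.

By Lemma 2.2, the strong KKT property along $S$ is such a test.

We use a standard construction with bump functions. Perturbations of this kind appear in the study of metric subregularity, for example in [5].

**Lemma 4.1.** *Let $(x^k)$ be an escape sequence, and let $w^k=o(t_k)$ be elements of a Banach space $W$. After passing to a subsequence, there is $H\in C^1(\mathbb R^n,W)$ such that $H(x^k)=w^k$ for all $k$, and such that $H$ and $DH$ vanish on $S$.*

*Proof.* We may assume $t_{k+1}<t_k/4$. On the closed ball $B_k$ with center $x^k$ and radius $t_k/2$ we have $t_k/2\le d_S\le3t_k/2$. These balls are therefore pairwise disjoint and miss $S$, and they accumulate only at $\bar x$.

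Take a smooth function $\chi$ with $\chi(0)=1$ and support in the open ball of radius $1/2$ around $0$. Put

$$H(x)=\sum_k\chi\big((x-x^k)/t_k\big)\,w^k.$$

Away from $\bar x$ the sum is locally finite. On $B_k$ we have $\|x-\bar x\|\ge t_k/2$, so both $\|H(x)\|/\|x-\bar x\|$ and $\|DH(x)\|$ are $O(\|w^k\|/t_k)$. Hence $DH(\bar x)=0$, and $DH$ is continuous at $\bar x$. □

**Theorem 4.2.** *Let (W) or (A) hold, and let $\mathcal F_s(X,S,\bar x)\neq\emptyset$. Then the following are equivalent.*

*a) The $S$-GCQ holds at $\bar x$.*

*b) For every $f\in\mathcal F_s(X,S,\bar x)$, the point $\bar x$ is a strong KKT point along $S$.*

*c) Some first order test accepts $(f,G)$ for every $f\in\mathcal F_s(X,S,\bar x)$.*

*d) For every $f\in\mathcal F_s(X,S,\bar x)$ there is $\rho>0$ such that $\bar x$ is an unconstrained local minimizer of $f+\rho\,r$.*

*Proof.* By Theorem 3.4, a) implies b). By Lemma 2.2, b) implies c) and d).

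Assume b), and fix $f_0\in\mathcal F_s(X,S,\bar x)$. The vector $\nabla f_0(\bar x)\in\Theta$ has a positive inner product with each element of $E$. Hence $E\cap\Theta^\perp=\emptyset$, which is (12).

Next let $v\in\Theta\cap D^\circ$, say $v=\nabla\phi(\bar x)$ with $\phi\in\mathcal C(S,\bar x)$. By Lemma 3.1, the function $\varepsilon f_0-\phi$ lies in $\mathcal F_s(X,S,\bar x)$ for each $\varepsilon>0$. From b) and Lemma 2.2 we obtain

$$v^\intercal e<\varepsilon\,\nabla f_0(\bar x)^\intercal e\qquad\text{for all }e\in E.$$

Letting $\varepsilon\searrow0$ gives $v\in E^\circ$. This proves (11), and thus a).

It remains to show that c) and d) fail if b) fails. In that case, Lemma 2.2 and (4) provide some $f\in\mathcal F_s(X,S,\bar x)$ and an escape sequence with

$$\varepsilon_k:=\frac1k+\frac{\max\{f(x^k)-f(\bar x),0\}+r(x^k)}{t_k}\to0.$$

First apply Lemma 4.1 with $w^k\in K-G(x^k)$ and $\|w^k\|\le\varepsilon_kt_k$. The points $x^k$ are feasible for the constraint $G(x)+H(x)\in K$, and they satisfy $f(x^k)\le f(\bar x)+\varepsilon_kt_k$. So $\bar x$ is not $S$-sharp for the pair $(f,G+H)$, and no first order test accepts this pair. It has the same values and first derivatives on $S$ as $(f,G)$. Hence no first order test accepts $(f,G)$, and c) fails.

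Now apply Lemma 4.1 with the real numbers $w^k=-\sqrt{\varepsilon_k}\,t_k$. The function $\tilde f=f+H$ lies in $\mathcal C(S,\bar x)$ and has the same gradient at $\bar x$ as $f$. By Lemma 3.1 it lies in $\mathcal F_s(X,S,\bar x)$. However, for each $\rho>0$ and all large $k$,

$$\tilde f(x^k)+\rho\,r(x^k)-\tilde f(\bar x)\le\big((1+\rho)\varepsilon_k-\sqrt{\varepsilon_k}\big)\,t_k<0.$$

So d) fails. □

**Corollary 4.3.**

*a) For $S=\{\bar x\}$ the $S$-GCQ is the GCQ. In particular, Theorem 4.2 contains Theorem 1.2.*

*b) For $S=X$ the $S$-GCQ is the MSCQ.*

*c) The MSCQ implies the $S$-GCQ whenever $\mathcal F_s(X,S,\bar x)\ne\emptyset$.*

*Proof.* In a) we have $\Theta=\mathbb R^n$ and $M=S$, and the two cones in (11) are the usual ones.

In b) we have $D=\emptyset$. By Lemma 3.3, the $S$-GCQ then means that $E\subseteq\Theta^\perp$ and $E\cap\Theta^\perp=\emptyset$. This says $E=\emptyset$, which is the MSCQ.

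For c), let $f$ satisfy (1), and let $\ell$ be a local Lipschitz constant of $f-\alpha d_S$. Comparing $x$ with a nearest feasible point gives $f(x)-\alpha d_S(x)\ge f(\bar x)-\ell c\,r(x)$ near $\bar x$. This is (5), so Theorem 4.2 applies. □

Example 3.5 shows that the GCQ is not necessary. The next two examples show that it is not sufficient, even if it holds at every feasible point, and that neither (11) nor (12) can be dropped.

**Example 4.4.** Let $g_1(x)=-x_2-x_1^2$ and $g_2(x)=-x_1^2x_2$. Then $X=\{x\in\mathbb R^2\mid x_2\ge0\}$, and the tangent and linearization cones coincide at every feasible point.

For $S=\mathbb R\times\{0\}$ and $f(x)=x_2$, the origin is $S$-sharp and (12) holds. But $\{2\}\in\mathcal A$ and $\nabla g_2(0)=0$, so (10) gives $L(G,S,0)=\mathbb R^2$. Hence the vector $(0,-1)^\intercal\in\Theta\cap T^\circ(X,S,0)$ violates (11). Accordingly, the multiplier $1/x_1^2$ at $(x_1,0)$ is unbounded along $S$.

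**Example 4.5.** In $\mathbb R^3$ let $g(x)=-x_3$, $h(x)=x_1x_2$, $f(x)=x_3$ and $S=\{x\mid x_1x_2=0,\ x_3=0\}$. The GCQ holds throughout $X$, and the origin is $S$-sharp.

We may take $M=\{x\mid x_3=0\}$. Since $(0,0,1)^\intercal\in T(X,S,0)$ and $L(G,S,0)=\{d\mid d_3\ge0\}$, condition (11) holds. At $(t,t,0)\in M$ with $t>0$, however, we have $d_S=t$ and $r=t^2$. So (12) fails.

For nonlinear programs, the weakest constraint qualifications for sharp and for arbitrary local minimizers coincide by [8] and Theorem 1.2. For general $K$ they do not.

**Example 4.6.** Consider the constraints $tx_1+t^2x_2\ge0$, $t\in[0,1]$, with $Y=C[0,1]$ and $S=\{0\}$. Then

$$T(X,0)=L(G,0)=X=\{x\mid x_1\ge0,\ x_1+x_2\ge0\}.$$

So the origin is a strong KKT point for every function which has a sharp minimizer there, such as $2x_1+x_2$. It also minimizes $f(x)=x_1$, but it is not a KKT point for this function, since no nonnegative measure $\nu$ satisfies $\int t\,d\nu=1$ and $\int t^2\,d\nu=0$.

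For nonlinear programs with $S\subseteq X$, the GCQ still governs the typical point of $S$. Let $S_0$ consist of the points of $S$ near which $A(\cdot)$, and the ranks of all subfamilies of the constraint gradients, are constant on $S$. This set is open in $S$. It is also dense: by semicontinuity, it contains every point which maximizes the sum of these ranks minus $|A(\cdot)|$ over a relatively open subset of $S$.

**Theorem 4.7.** *Let $P$ be a nonlinear program and $S\subseteq X$.*

*a) Let $\bar x\in S_0$ and $\mathcal F_s(X,S,\bar x)\neq\emptyset$. If the GCQ holds at all points of $S$ near $\bar x$, then the $S$-GCQ holds at $\bar x$.*

*b) For all $\bar x$ in a residual subset of $S$, the $S$-GCQ holds at $\bar x$ if and only if the GCQ holds at $\bar x$ and $S$ is a $C^1$-manifold near $\bar x$.*

*Proof.* a) We use the constant rank argument of [9], but only along $S$. Let $f$ satisfy (1), let $s\in S$ be near $\bar x$, and let $v\in\widehat N(S,s)$ with $\|v\|\le\alpha$. By (1), (7) and the GCQ at $s$,

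$$v-\nabla f(s)\in\widehat N(X,s)\subseteq L^\circ(G,s).$$

By the theorems of Farkas and Carathéodory, this vector is a nonnegative combination of a linearly independent subfamily of the vectors $\nabla g_i(s)$, $i\in A(s)$, and $\pm\nabla h_j(s)$. Since $\bar x\in S_0$, the same subfamily is linearly independent at $\bar x$. There are only finitely many subfamilies, so the coefficients are uniformly bounded for $s$ near $\bar x$. Thus statement b) of Theorem 4.2 holds.

b) Let $\bar x\in S_0$. By (10), $L(G,S,\bar x)=L(G,\bar x)$. The functions $g_i$, $i\in A(\bar x)$, and $h_j$ lie in $\mathcal C(S,\bar x)$. An escape sequence in $M$ has its direction in $\Theta^\perp$, so by (4) it satisfies $r(x^k)=o(t_k)$. Hence (12) holds if and only if $S$ and $M$ coincide near $\bar x$, that is, if and only if $S$ is a manifold there.

In this case $\Theta^\perp=T(S,\bar x)\subseteq T(X,S,\bar x)$, and (11) becomes $T^\circ(X,S,\bar x)\subseteq L^\circ(G,\bar x)$.

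It remains to show that $T(X,S,s)=T(X,s)$ for all $s$ in a residual subset of $S$. This is Choquet's theorem on contingent and paratingent cones [4], whose proof we recall. For each open ball $B$ with rational center and radius and each $j\in\mathbb N$, the set

$$O_{B,j}=\{s\in S\mid(x-s)/\sigma\in B\text{ for some }x\in X,\ \sigma\in(0,1/j)\}$$

is open in $S$, so its relative boundary is nowhere dense in $S$. Let $s$ avoid these countably many boundaries, and let $d\in T(X,S,s)$. For all $B\ni d$ and all $j$, the point $s$ lies in the closure of $O_{B,j}$, and hence in $O_{B,j}$. This gives $d\in T(X,s)$. The opposite inclusion is clear. □

**Remark 4.8.** The exceptional set in b) may have positive measure in $S$. In Example 1.1, replace $x_1^2$ by a smooth function $\psi(x_1)\ge0$ whose zero set is nowhere dense and has positive measure. As in Example 3.5, the $S$-GCQ holds at every point of $S$, while the GCQ fails wherever $\psi(x_1)=0$.

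## 5. Application to cardinality-constrained programs

For $C^1$-functions $f,g,h$ and $\kappa\in\{1,\dots,n-1\}$, consider

$$CCP:\quad\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,\ \|x\|_0\le\kappa,$$

where $\|x\|_0$ counts the nonzero entries of $x$. Its continuous reformulation from [1] is

$$RCCP:\quad\min_{x,y}f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,\ \sum_iy_i\ge n-\kappa,\ \ 0\le y_i\le1,\ x_iy_i=0\ \ (i=1,\dots,n),$$

with feasible set $Z$.

For affine data, [12, Cor. 5.8] characterizes the strict local minimizers of $CCP$ with $\|\bar x\|_0=\kappa$ by strong KKT points of $RCCP$. For $\|\bar x\|_0<\kappa$ the variable $y$ is not unique, and this correspondence breaks down. Partial sharpness is suggested in [12] as a remedy. Strictness with respect to $x$ alone also underlies the second order conditions of Bucher and Schwartz [3].

Accordingly, let $S=\{\bar x\}\times\mathbb R^n$, so that case (A) applies. For $B\subseteq\{i\mid\bar x_i=0\}$ put

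$$X_B=\{x\mid g(x)\le0,\ h(x)=0,\ x_B=0\}.$$

Let $\mathcal L_B$ be the linearization cone of this system at $\bar x$, and let $Q_B$ be the matrix of the unit vectors with indices in $B$.

**Lemma 5.1.** *Let $(\bar x,\bar y)\in Z$, and let $B$ be the support of $\bar y$. For $RCCP$ at $(\bar x,\bar y)$ we have*

$$D=\{(d,0)\mid d\in T(X_B,\bar x),\ \|d\|=1\},\qquad E=\{(d,0)\mid d\in\mathcal L_B,\ \|d\|=1\}.$$

*Hence the $S$-GCQ holds at $(\bar x,\bar y)$ if and only if the system defining $X_B$ satisfies the GCQ at $\bar x$.*

*Proof.* An escape sequence $(x^k,y^k)$ has the nearest points $(\bar x,y^k)$, and $t_k=\|x^k-\bar x\|$. For $i\in B$ we have $y_i^k\to\bar y_i>0$. So $x^k_iy^k_i=0$ forces $x_i^k=0$, and $x_i^ky_i^k=o(t_k)$ forces $x_i^k=o(t_k)$. This gives both inclusions "$\subseteq$".

The converse inclusions follow by taking $y^k=\bar y$. Indeed, $X_B\times\{\bar y\}\subseteq Z$, and $r(\bar x+td,\bar y)=o(t)$ for $d\in\mathcal L_B$. The last assertion follows from Lemma 3.3 with $\Theta=\mathbb R^n\times\{0\}$. □

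Let $\mathcal B$ be the family of all $B\subseteq\{i\mid\bar x_i=0\}$ with $|B|=n-\kappa$.

**Theorem 5.2.** *Let $\bar x$ be feasible for $CCP$. For each $B\in\mathcal B$, let the system defining $X_B$ satisfy the GCQ at $\bar x$, which is automatic for affine $g$ and $h$. Then the following are equivalent.*

*a) $\bar x$ is a sharp local minimizer of $CCP$.*

*b) Every $(\bar x,\bar y)\in Z$ is an $S$-sharp local minimizer of $RCCP$.*

*c) Every $(\bar x,\bar y)\in Z$ is a strong KKT point of $RCCP$ along $S$.*

*d) For each $B\in\mathcal B$ we have $\operatorname{rank}(\nabla g_A(\bar x),\nabla h(\bar x),Q_B)=n$, and there are $\lambda>0$, $\mu$ and $\gamma$ with*

$$\nabla f(\bar x)+\nabla g_A(\bar x)\lambda+\nabla h(\bar x)\mu+Q_B\gamma=0.$$

*If $f$, $g$ and $h$ are affine, these statements are also equivalent to $\bar x$ being a strict local minimizer of $CCP$.*

*Proof.* Near $\bar x$, the feasible set of $CCP$ is the union of the sets $X_B$, $B\in\mathcal B$. So a) means that $\bar x$ is sharp on each of them. By Theorems 2.3 and 3.4, applied to these systems and the set $\{\bar x\}$, this is equivalent to d).

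Under d), we have $\nabla f(\bar x)^\intercal d>0$ for all $d\in\mathcal L_B\setminus\{0\}$ and all $B\in\mathcal B$. For each $(\bar x,\bar y)\in Z$, the support of $\bar y$ contains some $B\in\mathcal B$. Lemmas 5.1 and 2.2 thus give c), and c) implies b) by (5).

For $B\in\mathcal B$, let $\bar y$ be the indicator vector of $B$. Since $X_B\times\{\bar y\}\subseteq Z$, statement b) shows that $\bar x$ is sharp on $X_B$. This proves a).

Finally, a strict local minimizer of an affine function on a polyhedron is sharp, because the polyhedron locally coincides with its shifted tangent cone. □

**Example 5.3.** In [12, Ex. 5.7], the function $x_1$ is minimized subject to $\|x\|_1\le1$ and $\|x\|_0\le2$ in $\mathbb R^3$. The sharp minimizer $\bar x=(-1,0,0)^\intercal$ does not correspond to any sharp minimizer of $RCCP$.

The MSCQ is not available either. For $\bar y=(0,0,1)^\intercal$ and small $t>0$, the point with $x=(t-1,t,0)^\intercal$ and $y=(0,t,1)^\intercal$ has residual $t^2$, while its distance to $Z$ is at least $t$. Nevertheless, after writing $\|x\|_1\le1$ as eight linear inequalities, Theorem 5.2 shows that every $(\bar x,\bar y)\in Z$ is a strong KKT point along $S$.

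## 6. Final remarks

Our conditions refer to a given set $S$. They verify a candidate for the solution set but do not compute one. By Corollary 4.3, the weakest constraint qualification which serves all closed sets $S$ with $\bar x\in S\subseteq X$ at once is the MSCQ.

In the partially sharp case we have assumed that $f$ is constant on $S$. Without this assumption, inequality (1) would include ordinary local minimality in the second group of variables, which first derivatives do not characterize. We have not treated growth of higher order or infinitely many decision variables.
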